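# UNBIASED RISK SELECTION OF THRESHOLDS, FROM WAVELETS TO THE LASSO

Claude

*Autonomous unpublished manuscript*

> This paper studies the choice of a soft threshold by minimizing Stein's unbiased risk estimate (SURE), for data with independent Gaussian noise of known variance. The method has long been regarded as unreliable for sparse signals, and its theory has relied on a preliminary test of sparsity. We obtain a theory without the test. For every vector of $n$ means, the expected squared error exceeds that of the best threshold in hindsight by at most a multiple of $\log n+\rho^{1/3}\log^{2/3}(e^2n/\rho)$, where $\rho$ is the least risk of a fixed threshold. This is the correct order at the zero signal, where the risk is asymptotic to $2\log n$, and in the worst case, where it is $n^{1/3}$.
>
> Applied level by level to wavelet coefficients, SURE attains the minimax rate for estimating the function over Besov balls with any $0<p\le\infty$ and positive smoothness $\alpha\ge1/p$, under every $q$-norm loss on the coefficients with $0<q\le2$. For derivatives, when $\alpha>1/p$, we find exactly when it attains the minimax rate. These results answer questions raised by Johnstone and Silverman.
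>
> A similar conclusion holds without orthogonality. Take the lasso with any design of at most $M$ columns and any mean vector, and minimize SURE over a whole interval of penalties whose endpoints have ratio at most $e^M$. The expected prediction error is asymptotically that of the best penalty in the interval, provided the latter is of larger order than $\log^3M$.

*Key words and phrases.* Adaptivity, Besov spaces, lasso, oracle inequality, sparsity, Stein's unbiased risk estimate.

## 1. Introduction.

1.1. *Background.* Suppose a function is observed at $N=2^J$ equally spaced points, with independent Gaussian errors of known variance. After an orthogonal wavelet transform and a change of scale, each resolution level presents a problem of the form

$$Z_i=\mu_i+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

with the $\varepsilon_i$ independent $N(0,1)$. Soft thresholding estimates $\mu$ by the vector $\hat\mu_t$ with elements $\operatorname{sgn}(Z_i)(|Z_i|-t)_+$. The appropriate $t$ depends on the sparsity of $\mu$, which is unknown and differs from level to level.

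Let $K(t)$ be the number of $|Z_i|$ exceeding $t$. Stein's identity [17] shows that

$$U(t)=\|Z-\hat\mu_t\|^2+2K(t)-n\tag{2}$$

is unbiased for the risk of $\hat\mu_t$. Donoho and Johnstone [7] proposed the threshold $\hat t$ that minimizes $U$ over $[0,t_n]$, where $t_n=\sqrt{2\log n}$. We call this the SURE threshold, taking the smallest minimizer if there is a tie.

1.2. *The difficulty with sparse signals.* The oracle inequality of [7] has a remainder of order $n^{1/2}$, apart from logarithms. For a sparse signal this is much larger than the risk itself. Donoho and Johnstone therefore test for sparsity first, and abandon SURE in favor of $t_n$ if the signal appears sparse. Their optimality theorem concerns this hybrid, under squared error, for Besov classes with $p\ge1$.

Johnstone and Silverman [12] developed an empirical Bayes threshold that attains the minimax rates for all $p>0$ and all $q$-norm losses with $q\le2$. In Section 5.7 of their paper they contrast it with SURE on four counts. The $n^{1/2}$ remainder prevents any conclusion for $p<1$; the rates for $q<2$ are unknown; the theory needs the pretest; and the criterion is visibly unstable in sparse examples. We remove the first three limitations and measure the cost of the fourth.

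1.3. *Theoretical approach and results.* Write

$$L(t)=\|\hat\mu_t-\mu\|^2,\qquad R(t)=EL(t),\qquad \rho=\inf_{t\ge0}R(t).$$

Our first result is that, for an absolute constant $c$, all $n\ge2$ and all $\mu$,

$$EL(\hat t)\le\rho+c\{\log n+\rho^{1/3}\log^{2/3}(e^2n/\rho)\}.\tag{3}$$

Thus SURE is asymptotically as good as the ideal soft threshold whenever $\rho/\log n\to\infty$. The instability is real: on pure noise SURE retains a random number of coefficients, of order $\log^2n$. However, they only just exceed the threshold, and their total expected cost is asymptotic to $2\log n$.

A companion bound on $K(\hat t)$ gives results for $q$-norm losses, and hence the Besov rates of [12] in every case for which that paper uses an unmodified threshold.

With a redundant dictionary, such as the set of all translates of a wavelet basis, a natural counterpart of soft thresholding is the lasso. Criterion (2) is then Mallows' $C_p$ [9, 19, 22]. For any dictionary of at most $M$ elements, and any interval of penalties whose endpoints have ratio at most $e^M$, we show that

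$$EL(\hat t)\le\rho_*+c\{\rho_*^{2/3}\log M+\log^3M\},\tag{4}$$

where $\rho_*$ is the expectation of the least loss in the interval. Nothing is assumed about correlations within the dictionary or about the sparsity of $\mu$.

The two inequalities have a common explanation. The random error in $U(t)$ is governed by the loss and by the number of active coefficients, and the number of active coefficients can exceed the loss only by a logarithmic factor.

1.4. *Alternative approaches and related bibliography.* False discovery rate thresholds are exactly minimax over sparse classes [1]. Jiang and Zhang [10] show that they match the ideal soft threshold over a wide range of sparse signals, with $\rho=o(n)$. Zhang's general empirical Bayes estimator [21] is exactly minimax under squared error over Besov balls, including those with $p<1$. Both it and the block version of SURE in [4] use a pretest.

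For ordered linear smoothers, Kneip [14] proved an oracle inequality for unbiased risk selection whose remainder does not depend on the dimension. Tibshirani and Rosset [18] study the cost of tuning by SURE more generally. Bellec and Zhang [2] treat finite families of Lipschitz estimators, and Miolane and Montanari [15] treat the lasso with Gaussian random designs. Detailed comparisons are made in Section 3.4.

Several earlier ideas enter the proofs. The risk of soft thresholding is known to be bowl-shaped in $t$ [16], and Lemma 1(a) is a quantitative form of this fact. The exponent $1/3$ arises as in Kim and Pollard [13]. The use of degrees of freedom to bound the sparsity of the lasso by its prediction error appears in Chetverikov, Liao and Chernozhukov [5]. The change of variables in Lemma 3 is a standard device of Gaussian analysis [20].

1.5. *Structure of the paper.* Section 2 contains calculations for the risk function. The results are stated in Section 3 and the theorems are proved in Section 4. Section 5 proves the lower bounds and notes some limitations.

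## 2. The risk function and details of calculations.

The letter $c$ denotes positive constants that may change at each appearance. They are absolute except in the results for Besov classes. We write $\varphi$ for the standard normal density, $\tilde\Phi$ for its upper tail probability, and $b=b(t)=1+t$.

2.1. *Generic calculations.* Let $m(t)=EK(t)$ and $\kappa(t)=t+m'(t)/m(t)$. Since

$$U(t)=2\int_0^tuK(u)\,du+2K(t)-n\tag{5}$$

and $EU=R$, we have

$$R'=2m\kappa,\qquad \kappa(t)=\frac d{dt}\log\{m(t)e^{t^2/2}\}.\tag{6}$$

The loss is absolutely continuous in $t$, with

$$L'(t)=2\sum_i(t-\varepsilon_i\operatorname{sgn}Z_i)\,I[|Z_i|>t].\tag{7}$$

Hence $L'(t)\ge-2\sum(|\varepsilon_i|-t)_+$, and

$$L(t_n)-\inf_{t\ge t_n}L(t)\le\sum_i(|\varepsilon_i|-t_n)_+^2.\tag{8}$$

The right-hand side has expectation at most $ne^{-t_n^2/2}=1$.

LEMMA 1. *Let $A(t)=\sum_i\min(\mu_i^2,b^2)$. For all $\mu$ and $t\ge0$:*

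(a) *$\kappa(0)<0$ and $\kappa'(t)\ge1/(24b^2)$;*

(b) *$bR'(t)\le cA(t)-m(t)$;*

(c) *$\tilde\Phi(1)A(t)\le R(t)\le ne^{-t^2/2}+A(t)$.*

PROOF. If $x\le t$, a standard normal variable conditioned to exceed $x$ has density at most $b$. Its variance is therefore at least $1/(12b^2)$, and its mean excess over $x$ is at least $1/(2b)$.

(a) We have $\kappa(0)=m'(0)/n<0$. With $x$ running over the $2n$ numbers $\pm\mu_i$,

$$m(t)e^{t^2/2}=\sum_x\int_{-x}^\infty\varphi(y)e^{-ty}\,dy.$$

This is a Laplace transform, so $\kappa'(t)$ is the variance of the corresponding tilted distribution. Up to a shift, that distribution is a mixture of standard normals conditioned to exceed $t-x$, with weights proportional to $\tilde\Phi(t-x)$. The components with $x\ge0$ carry at least half the weight, which proves (a).

(b) Put $P(x)=\tilde\Phi(t-x)+\tilde\Phi(t+x)$. By (6), $bR'+m=\sum g(\mu_i)$, where

$$g(x)=2b\{tP(x)-\varphi(t-x)-\varphi(t+x)\}+P(x).$$

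The bound on the mean excess gives $g(0)\le0$. The function $g$ is even, and $g\le3b^2$. Its second derivative is a combination of $\varphi'(t\pm x)$ and $\varphi''(t\pm x)$ with coefficients $O(b^2)$, and so is bounded by an absolute constant for $|x|\le b/2$. Hence $g(x)\le c\min(x^2,b^2)$.

(c) If $\mu_i\ge0$ and $\varepsilon_i\le-1$, the error in coordinate $i$ is at least $\min(\mu_i,b)$ in absolute value. With symmetry, this gives the lower bound. The risk of one coordinate is at most $e^{-t^2/2}+\min(\mu_i^2,1+t^2)$ by a standard inequality [6, 11], and this gives the upper bound. □

2.2. *The ideal threshold.* Define

$$H(x)=x\log^2(e^2n/x),\qquad \Delta=\log n+H(\rho)^{1/3},$$

with $H(0)=0$. On $(0,n]$ the function $H$ increases and $H(x)/x$ decreases. Note that $\rho\le R(0)=n$.

Let $t_*$ minimize $R$ over $[0,t_n]$, and put $D(t)=R(t)-R(t_*)$. By (8), $R(t_*)\le\rho+1$. By Lemma 1(a), $D$ decreases on $[0,t_*]$ and increases on $[t_*,t_n]$, and $\kappa(t_*)=0$ unless $t_*=t_n$.

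Set $m_0=c_0(1+\rho)$, with $c_0$ a sufficiently large absolute constant. Then

$$|R'(t)|\ge m(t)/(2b)\qquad\text{if }t\le t_*\text{ and }m(t)\ge m_0,\tag{9}$$

$$m(t)b^4\le c\Delta^3\qquad\text{if }t\le t_*\text{ and }m(t)\le m_0,\tag{10}$$

$$m(t_*)\le m_0.\tag{11}$$

For (9), use Lemma 1(b) with $A(t)\le A(t_*)\le c(1+\rho)$. For (10), note that $\kappa\le0$ on $[0,t_*]$, so that $m(t)\le ne^{-t^2/2}$ there. Thus $mb^4\le cH(m)\le cH(\max(1,\rho))$.

If $t_*<t_n$, then (11) follows from (9). If $t_*=t_n$, it follows from $P(x)\le2\tilde\Phi(t)+\min(x^2,1)$, which gives $m(t_n)\le1+A(t_n)$.

## 3. Theoretical results.

3.1. *Results for a single sequence.*

THEOREM 1. *In model (1), with $n\ge2$ and any $\mu$, the SURE threshold satisfies the following bounds.*

(a) (Oracle inequality.)

$$E\Big\{L(\hat t)-\inf_{t\ge0}L(t)\Big\}\le c\Delta.$$

*In particular, (3) holds.*

(b) (Number of coefficients retained.) $EK(\hat t)\le c\{H(\rho)+\log^2n\}$.

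(c) (Other losses.) *For $0<q\le2$, put $\nu=\sum_i\min(|\mu_i|^q,1)$. Then*

$$E\|\hat\mu_{\hat t}-\mu\|_q^q\le c\{\nu\log^3(e^2n/\nu)+\log^2n\}.$$

REMARKS. Since $H(\rho)\le4n$, the bound in (a) is $O(n^{1/3})$ uniformly in $\mu$.

Suppose $\mu$ has at most $k$ nonzero elements, where $k\to\infty$ and $k/n\to0$. Lemma 1(c) gives $\rho\le\{2+o(1)\}k\log(n/k)$, and by (a) the risk of SURE obeys the same bound. This is the minimax risk, including the constant ([11], Chapter 8). So SURE is asymptotically exactly minimax however slowly $k$ grows.

The next result shows that (a) has the correct order at both ends of its range.

PROPOSITION 1. (a) *Let $T$ be the minimizer of $B(v)+v$ over $v\ge0$, where $B$ is standard Brownian motion. If $\mu=0$ and $n\to\infty$, then*

$$\frac{K(\hat t)}{(2\log n)^2}\xrightarrow{d}T,\qquad \frac{L(\hat t)}{2\log n}\xrightarrow{d}2T,\qquad EL(\hat t)\sim2\log n.$$

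(b) *If $\mu_i=1$ for all $i$, then $E\{L(\hat t)-\inf_tL(t)\}\ge cn^{1/3}$ for all large $n$.*

3.2. *Wavelet arrays under Besov constraints.* We adopt the white noise model and the losses of [12]. Fix a coarse level $j_0\ge1$. For $j_0\le j<J$ we observe the $2^j$ elements of $\theta_j$ with independent $N(0,N^{-1})$ errors, where $N=2^J$. Each level is multiplied by $N^{1/2}$, soft thresholded at its own SURE threshold, and scaled back.

The $2^{j_0}$ scaling coefficients $\theta_{j_0-1}$ are observed with the same noise and estimated by their observed values. Levels $j\ge J$ are estimated by zero. The risk is

$$\mathcal R_{N,q,s}(\theta)=E\|\hat\theta_{j_0-1}-\theta_{j_0-1}\|_q^q+\sum_{j\ge j_0}2^{sqj}E\|\hat\theta_j-\theta_j\|_q^q,$$

where $s=\sigma+\frac12-\frac1q$. For suitably regular wavelets it dominates the integrated $q$th power error of the derivatives of order at most $\sigma$ ([12], Proposition 1).

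Let $a=\alpha+\frac12-\frac1p$, and let $b^\alpha_{p,\infty}(C)$ be the set of arrays with $\|\theta_j\|_p\le C2^{-aj}$ for all $j$. Put

$$r=\frac{\alpha-\sigma}{2\alpha+1},\qquad r'=\frac{a-s}{2a},\qquad r''=\min(\alpha-\sigma,a-s).$$

Under the assumptions of the next theorem, with $C$ fixed, the minimax risk is of order $N^{-rq}$ if $ap>sq$. Otherwise it is of order $N^{-r'q}$ up to logarithmic factors [8, 12].

THEOREM 2. *Assume that $0<p\le\infty$, $0<q\le2$, $\alpha\ge1/p$, $\sigma\ge0$ and $\alpha-\sigma>(1/p-1/q)_+$. The constants below do not depend on $C$ or $N$.*

(a) *If $ap>sq$, then for all $\theta$ in $b^\alpha_{p,\infty}(C)$,*

$$\mathcal R_{N,q,s}(\theta)\le c\Big\{C^{(1-2r)q}N^{-rq}+C^qN^{-r''q}+N^{-q/2}\sum_{j=1}^{J}2^{sqj}j^2\Big\}.\tag{12}$$

(b) *If $\alpha>1/p$ and $C>0$ is fixed, levelwise SURE attains the minimax rate over $b^\alpha_{p,\infty}(C)$ if and only if*

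$$\sigma+\frac{\alpha-\sigma}{2\alpha+1}<\frac1q.\tag{13}$$

*The condition is also sufficient when $\alpha=1/p$.*

(c) *Let $q=2$ and $\sigma=0$, and let $\mathcal R^*_N(\theta)$ be the infimum of the risk when the SURE thresholds are replaced by nonrandom ones, chosen with knowledge of $\theta$. For all $\theta$ in $b^\alpha_{p,\infty}(C)$,*

$$\mathcal R_{N,2,0}(\theta)\le\mathcal R_N^*(\theta)+cN^{-1}\{(C^2N)^{1/(6\alpha+3)}+\log^2N\}.$$

REMARKS. Condition (13) holds whenever $s\le0$, which is the range covered in [12] without modification of the threshold. In particular it always holds for $\sigma=0$. It fails for the first derivative when $q\ge1$.

For fixed $C$, the remainder in (c) is smaller than the minimax risk by a factor of order $N^{-2/(6\alpha+3)}$. So SURE attains the best constant available to nonrandom level-dependent soft thresholds, for every $p>0$.

If the constraint is placed on the discrete wavelet transform of the sampled function, and the risk is summed over $j<J$, the same proof gives (12) without its middle term.

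3.3. *Redundant dictionaries.* Retain model (1), and let $\Psi$ be any matrix with $n$ rows. In this subsection and in Section 4.3, $\hat\mu_t=\Psi\hat\beta_t$, where $\hat\beta_t$ is any minimizer of

$$\tfrac12\|Z-\Psi\beta\|^2+t\|\beta\|_1.$$

Let $K(t)$ be the rank of the columns on which $\hat\beta_t$ is nonzero, and define $U$ and $L$ as before. Then $U(t)$ is unbiased for the risk [19]. The case $\Psi=I$ is soft thresholding.

Fix an interval $\mathcal T=[t_0,t_1]$ with $t_0>0$. Let $\hat t$ be any measurable choice in $\mathcal T$ with $U(\hat t)\le\inf_{\mathcal T}U+1$, and put $L_*=\inf_{\mathcal T}L$.

THEOREM 3. *Let $M\ge2$ be at least the number of columns of $\Psi$, and at least $\log(t_1/t_0)$. Let $\mu$ be arbitrary. There is a random variable $\Gamma$, not depending on $t$, with the following property. For each $\ell\ge\log(2M)$, with probability at least $1-7e^{-\ell}$,*

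$$|U(t)-L(t)-\Gamma|\le c\ell\{1+L(t)\}^{2/3},\qquad K(t)\le c\ell\{1+L(t)\}\tag{14}$$

*simultaneously for all $t$ in $\mathcal T$, and*

$$L(\hat t)\le L_*+c(\ell L_*^{2/3}+\ell^3).\tag{15}$$

*Moreover, (4) holds with $\rho_*=EL_*$.*

REMARK. The constants do not depend on $n$, $\Psi$ or $\mu$, and $\mu$ need not lie in the span of $\Psi$. The length of the interval enters only through $\log\log(t_1/t_0)$.

3.4. *Comparisons.* Theorem 1 replaces the remainder of [7], of order $n^{1/2}$ up to logarithms, by one ranging from $\log n$ to $n^{1/3}$. Unlike the results of [1, 10], it covers dense signals as well as sparse ones. When $\rho=O(\log n)$, the result of [10] can be stronger than ours.

The inequality of Bellec and Zhang [2] applies to a finite set of lasso penalties. Its remainder grows with the number of candidates, and with the largest expected degrees of freedom among them. The latter may be of order $n$ even when the best candidate is very sparse. The results of [15] are uniform in the penalty, but concern Gaussian designs with proportional dimensions. Theorem 3 allows every design and a continuum of penalties, and its remainder depends only on the best loss and on $\log M$.

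## 4. Proofs of main results.

4.1. *Proof of Theorem* 1.

*Heuristic introduction.* For a dense signal, moving a distance $\delta$ from $t_*$ raises the risk by about $n\delta^2$ and perturbs $U$ by about $(n\delta)^{1/2}$. These balance when both are $n^{1/3}$. For the zero signal, retaining $m$ coefficients costs about $m/\log n$ and perturbs $U$ by about $m^{1/2}$. These balance when both are $\log n$. The formal proof makes the comparison for all $\mu$ at once.

*Comparison of drift and fluctuation.* The random fluctuation between $t_*$ and $t$ will be measured by

$$\omega(t)=|m(t)-m(t_*)|^{1/2}+\Big|\int_{t_*}^tb(u)\,m(u)^{1/2}\,du\Big|.$$

LEMMA 2. *For $0\le t\le t_n$,*

$$\omega(t)^2\le c\Delta\{\Delta+D(t)\},\qquad m(t)\le m_0+cD(t)\log n.$$

PROOF. Write $D=D(t)$, and note that $(\Delta^3D)^{1/2}\le\Delta(\Delta+D)$.

*Case 1, $t<t_*$.* Put $b=b(t)$ and $\vartheta=\min\{1,b(t_*-t)\}$. On $[t,t_*]$, (6) gives

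$$m(u)\le m(t)e^{-(u^2-t^2)/2},\qquad -m'(u)=um(u)+\tfrac12|R'(u)|.$$

Since $\int_t^{t_*}b(u)e^{-(u^2-t^2)/4}du\le c\vartheta$, it follows that $\omega(t)^2\le c\{m(t)\vartheta+D\}$.

Let $t'=t+\vartheta/(2b)$. Integrating the identity $(me^{u^2/2})'=\frac12R'e^{u^2/2}$ over $[t,t']$ gives $m(t)\le c\{m(t')+D\}$. It therefore suffices to bound $m(t')\vartheta$.

If $m(t')>m_0$, integrate (9) over $[t,t']$ to obtain $m(t')\vartheta\le cb^2D\le c\Delta D$.

If $m(t')\le m_0$, use Lemma 1(a). Since $t+\vartheta/b\le t_*$, it gives $|\kappa|\ge c\vartheta/b^3$ on $[t,t']$. Hence $D\ge cm(t')\vartheta^2/b^4$, and by (10),

$$m(t')\vartheta\le c\{m(t')b^4D\}^{1/2}\le c(\Delta^3D)^{1/2}.$$

*Case 2, $t>t_*$.* Here $\kappa(t_*)=0$. Put $m_*=m(t_*)$, $b=b(t_*)$, $\vartheta=\min\{1,b(t-t_*)\}$ and $t'=t_*+\vartheta/b$. For $u\ge t_*$ we have $m(u)\ge m_*e^{-(u^2-t_*^2)/2}$. Consequently $m_*-m(t)\le m_*\vartheta$, and $m\ge m_*/e$ on $[t_*,t']$.

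Lemma 1(a) now gives $D\ge cm_*\vartheta^2/b^4$. By (10) and (11), $m_*\vartheta\le c(\Delta^3D)^{1/2}$. This controls the first term of $\omega$, and also the integral over $[t_*,t']$, which is at most $2\vartheta m_*^{1/2}$.

If $t>t'$, then $\vartheta=1$ and $t'\ge1$, so $b(u)\le2u$ on $[t',t]$. On this interval $0\le\kappa(u)\le u$ and $um^{1/2}=\kappa m^{1/2}-2(m^{1/2})'$. By the Cauchy–Schwarz inequality,

$$\int_{t'}^tum^{1/2}du\le2m_*^{1/2}+\Big(\int_{t'}^t\kappa\Big)^{1/2}\Big(\int_{t'}^t\kappa m\Big)^{1/2}\le2m_*^{1/2}+(D\log n)^{1/2}.$$

This proves the first assertion.

For the second, suppose $m(t)>m_0$. By (11) there is $t''$ in $(t,t_*]$ with $m(t'')=m_0$. On $[t,t'']$, (9) gives $-m'\le cb^2|R'|$. Integration completes the proof. □

*The random terms.* Let

$$X(t)=U(t)-U(t_*)-D(t),\qquad Y(t)=L(t)-L(t_*)-D(t).$$

With $W=K-m$, (5) gives

$$X(t)=2\{W(t)-W(t_*)\}+2\int_{t_*}^tuW(u)\,du,\qquad Y(t)=\int_{t_*}^t(L'-EL')\,du.$$

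Because $P(|\varepsilon_i|>u)\le P(|Z_i|>u)$, we have $E(\varepsilon_i^4;|Z_i|>u)\le cb(u)^4P(|Z_i|>u)$. The formula for the fourth moment of an independent sum, applied to $K$ and to (7), then gives

$$\|uW(u)\|_{L^4}+\|L'(u)-EL'(u)\|_{L^4}\le cb(u)\{m(u)^{1/2}+1\}.$$

To treat the increments of $W$, symmetrize and condition on the data. What remains is a simple random walk, with one step for each $|Z_i|$ between $t_*$ and $t$. By Doob's inequality, the supremum of $|W(u)-W(t_*)|$ over this interval has $L^4$ norm at most $c\{|m(t)-m(t_*)|^{1/2}+1\}$.

The supremum of $|X|+|Y|$ between $t_*$ and $t$ therefore has $L^4$ norm at most $c\{\omega(t)+\log n\}$. Let $\Omega_x$ be the supremum of $|X|+|Y|$ over the interval $\{t\le t_n:D(t)\le x\}$. Lemma 2 shows that $E\Omega_x^4\le c\Delta^2x^2$ for $x\ge\Delta$.

Now put $\Xi=\sup_{t\le t_n}(|X|+|Y|-D/2)\ge0$. Dividing the range of $D$ dyadically, we obtain

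$$P(\Xi>x)\le\sum_{i\ge0}P(\Omega_{2^ix}>2^{i-2}x)\le c\Delta^2/x^2\qquad(x\ge\Delta).\tag{16}$$

In particular $E\Xi\le c\Delta$.

*The oracle inequality.* Since $U(\hat t)\le U(t_*)$, we have $D(\hat t)\le|X(\hat t)|\le\Xi+D(\hat t)/2$. Thus

$$D(\hat t)\le2\Xi,\qquad L(\hat t)-L(t_*)\le|X(\hat t)|+|Y(\hat t)|\le2\Xi.\tag{17}$$

Also $L(t_*)-L(t)=-D(t)-Y(t)\le\Xi$ for all $t\le t_n$. Together with (8), this proves (a).

*The number of coefficients.* Choose $u_i$ with $m(u_i)=i$, for $i=1,\dots,n$. If $i-1\le m(t)\le i$, then $K(t)-2m(t)\le K(u_i)-2(i-1)$. Since $Ee^{K(u_i)}\le e^{(e-1)i}$, summation over $i$ gives $E\exp\{\sup_t(K-2m)\}\le c$. By Lemma 2 and (17),

$$EK(\hat t)\le c+2Em(\hat t)\le c(1+\rho+\Delta\log n).$$

Part (b) follows, because $\rho\le H(\rho)$ and $H^{1/3}\log n\le H+\log^{3/2}n$.

*Other losses.* Where the estimate is nonzero, use $|x|^q\le1+x^2$. Where it is zero, use $|x|^q\le\min(|x|^q,1)+x^2$. This gives

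$$\|\hat\mu_{\hat t}-\mu\|_q^q\le\nu+K(\hat t)+L(\hat t).$$

We have $A(t)\le b^2\nu$, so Lemma 1(c) with $t^2=2\log(n/\nu)$ yields $\rho\le c\nu\log(e^2n/\nu)$. The monotonicity properties of $H$ then give

$$H(\rho)\le c\nu\log^3(e^2n/\nu).\tag{18}$$

Part (c) now follows from (a) and (b). □

4.2. *Proof of Theorem* 2.

*Risk at the observed levels.* At level $j$ take $n=2^j$ and $\mu=N^{1/2}\theta_j$. Put

$$n_0=(C^2N)^{1/(2\alpha+1)},\qquad\gamma=(\alpha+\tfrac12)\min(p,q).$$

The Besov constraint gives $\nu/n\le\min\{1,(n/n_0)^{-\gamma}\}$. For $p\le q$ this follows from $\min(|x|^q,1)\le|x|^p$, and for $p>q$ from Jensen's inequality.

The conditions $ap>sq$ and $\alpha>\sigma$ imply that $\gamma>sq+1=(\sigma+\frac12)q>0$. Choose $\gamma'$ strictly between $sq+1$ and $\gamma$. Then

$$\nu\log^3(e^2n/\nu)\le c2^j\min\{1,(2^j/n_0)^{-\gamma'}\}.\tag{19}$$

After multiplication by $2^{sqj}N^{-q/2}$, the right-hand side decreases geometrically on both sides of $2^j=n_0$. Its sum is at most

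$$cN^{-q/2}n_0^{sq+1}=cC^{(1-2r)q}N^{-rq}.$$

The term $\log^2n$ in Theorem 1(c) gives the last term of (12), which also absorbs the risk of the scaling coefficients.

*Risk at the unobserved levels.* Since $\|\theta_j\|_q\le2^{j(1/q-1/p)_+}\|\theta_j\|_p$, the levels $j\ge J$ contribute at most $cC^qN^{-r''q}$. This proves (a).

*Sufficiency of (13).* The condition is equivalent to $s<\frac12-r$, and so to

$$s(2a-1)+2s/p<1/q.$$

Since $a\ge\frac12$, it implies $ap>sq$. Thus (12) applies, and its last term is $o(N^{-rq})$. The middle term is $O(N^{-rq})$, because $\alpha-\sigma>r$, and $a-s\ge r'>r$ when $ap>sq$.

*Necessity of (13).* Take $\theta=0$ and keep only level $J-1$. Since $\|\cdot\|_q\ge\|\cdot\|_2$, Proposition 1(a) gives, for large $N$,

$$\mathcal R_{N,q,s}(0)\ge cN^{-(1/2-s)q}(\log N)^{q/2}.$$

If $ap>sq$ and (13) fails, this is of larger order than $N^{-rq}$. If $ap\le sq$, then $s>0$. As $a>\frac12$, we have $\frac12-s<r'$, and the minimax rate is missed by a power of $N$. This proves (b).

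*Comparison with ideal thresholds.* By Theorem 1(a), the excess risk at level $j$ is at most $cN^{-1}\{j+H(\rho)^{1/3}\}$. Apply (18) and (19) with $q=2$ and $s=0$, so that $\gamma'>1$. The sum over $j$ is at most $cN^{-1}(J^2+n_0^{1/3})$, which proves (c). □

4.3. *Proof of Theorem* 3.

*Heuristic introduction.* At a fixed $t$, the rank $K(t)$ is the divergence of the fit, and an exponential form of Stein's identity controls the error in $U(t)$. A grid of penalties does not by itself suffice. The rank may change very many times between grid points, and the minimization will find any brief fall in it. We show that, throughout a short interval of penalties, the rank is close to the divergence of one smoothed fit.

*Three preliminary lemmas.*

LEMMA 3. *Let $g:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, with symmetric Jacobian whose eigenvalues lie in $[0,1]$. Evaluate $g$ at $\varepsilon\sim N(0,I)$. If $0<\lambda\le\frac12$, then with probability at least $1-2e^{-x}$,*

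$$|\langle\varepsilon,g\rangle-\operatorname{div}g|\le\lambda(\|g\|^2+\operatorname{div}g)+x/\lambda.$$

PROOF. For $|\lambda|\le\frac12$ the map $\varepsilon\mapsto\varepsilon-\lambda g(\varepsilon)$ is a diffeomorphism, so

$$E\big[\det(I-\lambda\nabla g)\exp\{\lambda\langle\varepsilon,g\rangle-\tfrac12\lambda^2\|g\|^2\}\big]=1.$$

Since $\log(1-y)\ge-y-y^2$ for $|y|\le\frac12$, the determinant is at least $\exp\{-(\lambda+\lambda^2)\operatorname{div}g\}$. Apply Markov's inequality with both signs of $\lambda$. □

LEMMA 4. *Let $\mathcal D$ be an intersection of at most $F$ closed half-spaces, let $\tau>0$, and let $d\ge1$ be an integer. Outside an event of probability at most $(F\tau)^d$, the following holds. If $Z\in\mathcal D$, there is a subspace $V$ of codimension less than $d$ such that $Z+\tau e\in\mathcal D$ for every unit vector $e$ in $V$.*

PROOF. Suppose $Z\in\mathcal D$, and start with $V_0=\mathbb R^n$. Write $\Pi_i$ for the orthogonal projection onto $V_i$. If $V_i$ lacks the stated property, some defining inequality $\langle w,z\rangle\le y$ satisfies

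$$0\le y-\langle w,Z\rangle<\tau\|\Pi_iw\|.\tag{20}$$

Put $V_{i+1}=V_i\cap w^\perp$ and continue. If the conclusion fails, this produces a sequence of $d$ inequalities.

Fix one of the at most $F^d$ possible sequences. Given $(I-\Pi_i)Z$, the earlier events (20) are determined, and $\langle w,Z\rangle$ is normal with standard deviation $\|\Pi_iw\|$. So (20) has conditional probability at most $\tau$. The sequence therefore occurs with probability at most $\tau^d$. □

LEMMA 5. *Let $g:\mathbb R^n\to\mathbb R^n$ be 1-Lipschitz and monotone, meaning that $\langle g(z)-g(z'),z-z'\rangle\ge0$. Let $\bar g$ be its average over balls of radius $\zeta\le\tau$. If $e$ is a unit vector and $\|g(z\pm\tau e)-g(z)\|\le\delta$, then*

$$|\langle e,\nabla\bar g(z)e\rangle|\le n(\zeta/\tau+2\delta/\zeta).$$

PROOF. For a unit vector $u$, monotonicity at the points $z+\zeta u$ and $z\pm\tau e$ gives

$$0\le\zeta^2\mp\tau\langle g(z+\zeta u)-g(z),e\rangle+2\delta\tau.$$

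By the divergence theorem, $\langle e,\nabla\bar g(z)e\rangle$ is $n/\zeta$ times the average of $\langle g(z+\zeta u)-g(z),e\rangle\langle u,e\rangle$ over the unit sphere. The bound follows. □

*Geometry of the fit.* Projecting $Z$ and $\mu$ onto the column space of $\Psi$ changes $U$ and $L$ by amounts that do not depend on $t$, and does not increase $L$. We may therefore assume that $1\le n\le M$. Put $\Gamma=\|\varepsilon\|^2-n$ and $G(t)=\langle\varepsilon,\hat\mu_t-\mu\rangle$, so that

$$U(t)-L(t)-\Gamma=2\{K(t)-G(t)\}.\tag{21}$$

Regard the fit as a function $\hat\mu_t(z)$ of the data. The residual $v_t(z)=z-\hat\mu_t(z)$ is the projection of $z$ onto $t\mathcal P$, where $\mathcal P=\{v:\|\Psi^Tv\|_\infty\le1\}$; see [19]. Hence both $v_t$ and $\hat\mu_t$ are 1-Lipschitz gradients of convex functions.

The point $(t'/t)v_t(z)+\hat\mu_t(z)$ has fit $\hat\mu_t(z)$ at penalty $t'$. Therefore

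$$\|\hat\mu_{t'}(z)-\hat\mu_t(z)\|\le|t'/t-1|\,\|v_t(z)\|.\tag{22}$$

Let $S$ be a linearly independent set of signed columns of $\Psi$. There are at most $e^{k\ell}$ such sets of size $k$. Define

$$\mathcal C_S=\{v\in\mathcal P:\langle\psi,v\rangle=1\text{ for all }\psi\in S\}+\operatorname{cone}(S).$$

Let $Q_S$ be the projection onto $S^\perp$, and let $w_S$ be the vector in the span of $S$ having inner product 1 with each element of $S$. Then

$$v_t(z)=Q_Sz+tw_S\qquad\text{for }z\in t\mathcal C_S.\tag{23}$$

Indeed, $z\in t\mathcal C_S$ if and only if the right-hand side lies in $t\mathcal P$ and $z-Q_Sz-tw_S$ lies in $\operatorname{cone}(S)$. These conditions are at most $3M$ linear inequalities in $(z,t)$.

For a closed interval $I$ of positive penalties, Fourier–Motzkin elimination of $t$ now shows that

$$\mathcal D(I,S)=\bigcup_{t\in I}t\mathcal C_S$$

is an intersection of at most $(3M+2)^2\le e^{4\ell}$ half-spaces.

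By the optimality conditions, each signed active column has inner product $t$ with the residual. By Carathéodory's theorem, the fit lies in the cone of a linearly independent subset of these columns, and the subset can be extended to a basis of their span. Thus, for every $t$, there is an $S$ with $|S|=K(t)$ and $Z\in t\mathcal C_S$.

*An event of high probability.* For each integer $j\ge1$, set

$$\tau_j=e^{-(j+4)\ell},\qquad\zeta_j=e^{-(j+6)\ell},\qquad h_j=e^{-(j+13)\ell}.$$

Cover $\mathcal T$ by at most $1+2M/h_j\le e^{(j+15)\ell}$ intervals $I=[t',t'(1+h_j)]$. For each, let $\bar\mu_{j,I}$ be the average of $\hat\mu_{t'}$ over balls of radius $\zeta_j$. Consider the following statements.

(i) $\|\varepsilon\|\le e^\ell$.

(ii) For every $S$, the projection of $\varepsilon$ onto the span of $S$ and $\mu$ has squared length at most $12(|S|+1)\ell$.

(iii) For every $j$ and $I$, the bound of Lemma 3 holds for $g(\varepsilon)=\bar\mu_{j,I}(\mu+\varepsilon)-\mu$, with $\lambda=1/(2j)$ and $x=(2j+15)\ell$.

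(iv) For every $j$, $I$ and $S$, the conclusion of Lemma 4 holds for $\mathcal D(I,S)$, with $\tau=\tau_j$ and $d=\lceil(2j+2|S|+15)/j\rceil$.

Note that $e^{-\ell}\le\frac14$. Statement (i) fails with probability at most $ne^{-2\ell}\le e^{-\ell}$. The inequality $P(\chi^2_{k+1}>x)\le2^{(k+1)/2}e^{-x/4}$ gives the same bound for (ii). For (iii) the failure probability is at most $\sum_j2e^{-j\ell}\le3e^{-\ell}$, and for (iv) it is at most $\sum_{j\ge1,k\ge0}e^{-(j+k)\ell}\le2e^{-\ell}$.

From now on assume (i)–(iv). Fix $t$ in $\mathcal T$, and write $k=K(t)$, $L=L(t)$ and $G=G(t)$. We shall prove that

$$|G-k|\le c\,\ell^{1/3}(k+L+\ell)^{2/3}.\tag{24}$$

Put $B=2e^{3\ell}$. If $\|v_t(Z)\|>B$, then $L\ge e^{6\ell}$ by (i), and $|G-k|\le e^\ell L^{1/2}+n\le2L^{2/3}$. So suppose that $\|v_t(Z)\|\le B$.

*Comparison of rank and divergence.* Take any $j$, the interval $I=[t',t'(1+h_j)]$ containing $t$, and a set $S$ of size $k$ with $Z\in t\mathcal C_S$. Let $V$ be the subspace supplied by (iv). Its codimension is less than $d\le18+2k/j$.

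For a unit vector $e$ in $V$, each point $z=Z\pm\tau_je$ lies in $t''\mathcal C_S$ for some $t''$ in $I$. By (23), $\|tw_S\|\le B$ and

$$v_{t''}(z)-v_t(Z)=\pm\tau_jQ_Se+(t''-t)w_S.$$

In particular $\|v_{t''}(z)\|\le3B$. Two applications of (22) give

$$\|v_{t'}(Z\pm\tau_je)-v_{t'}(Z)\mp\tau_jQ_Se\|\le5h_jB\le\zeta_je^{-2\ell}.$$

If $e\in V\cap S^\perp$, Lemma 5 therefore applies to $\hat\mu_{t'}$. If $e\in V\cap\operatorname{span}(S)$, it applies to $v_{t'}$. In each case its bound is at most $3ne^{-2\ell}\le1/n$.

These two subspaces are orthogonal, and have dimensions at least $n-k-d$ and $k-d$. Choose an orthonormal basis containing a basis of each. In it, all diagonal elements of $\nabla\bar\mu_{j,I}(Z)$ lie in $[0,1]$. Those belonging to the first subspace are at most $1/n$, and those belonging to the second are at least $1-1/n$. Hence

$$|\operatorname{div}\bar\mu_{j,I}(Z)-k|\le d+1\le19+2k/j.\tag{25}$$

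Also $\|\bar\mu_{j,I}(Z)-\hat\mu_t(Z)\|\le\zeta_j+h_jB\le e^{-\ell}$. Combining this with (i), (iii) and (25), we find that

$$|G-k|\le c\{(k+L)/j+j^2\ell\}.$$

This holds for every $j$. The choice $j=\lceil\{(k+L+\ell)/\ell\}^{1/3}\rceil$ gives (24).

*Completing the proof.* The vector $\hat\mu_t-\mu$ lies in the span of $\mu$ and $k$ independent columns. So (ii) gives $G\le\{12(k+1)\ell L\}^{1/2}$. By (24) and Young's inequality,

$$k\le\{12(k+1)\ell L\}^{1/2}+\tfrac14(k+L)+c\ell.$$

Thus $k\le c\ell(1+L)$. Substitution in (24), together with (21), proves (14).

From (14) and the definition of $\hat t$,

$$L(\hat t)\le L_*+c\ell\{1+L(\hat t)\}^{2/3}.$$

This implies $1+L(\hat t)\le2(1+L_*)+c\ell^3$, and substituting back gives (15).

Finally, let $\Lambda$ be the least integer $\ell\ge\log(2M)$ for which (15) holds. The probability bound gives $E\Lambda^3\le c\log^3M$. Taking expectations in (15) with $\ell=\Lambda$, and using Hölder's inequality, we obtain (4). □

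## 5. Further proofs and remarks.

5.1. *Proof of Proposition* 1.

*The zero signal.* Let $z_1>\dots>z_n$ be the ordered $|Z_i|$, and put $z_{n+1}=0$. Since $U$ is nondecreasing between its jumps, $\hat t=z_{k+1}$ with $k=K(\hat t)$. With probability tending to one $z_1\le t_n$, and then every $k$ is available. Summation by parts gives

$$U(z_{k+1})-U(z_1)=\sum_{i\le k}\{2-i(z_i^2-z_{i+1}^2)\}.$$

Let $\lambda(t)=-\log\{2\tilde\Phi(t)\}$. The variables $E_i=i\{\lambda(z_i)-\lambda(z_{i+1})\}$ are independent standard exponentials, and $\lambda'(t)=t+t^{-1}+o(t^{-1})$.

Fix $V>0$. Uniformly for $i\le Vt_n^4+1$ we have $z_i=t_n\{1+o_P(1)\}$. By the mean value theorem, uniformly for $k\le Vt_n^4$,

$$\frac{U(z_{k+1})-U(z_1)}{2t_n^2}=t_n^{-2}\sum_{i\le k}(1-E_i)+\{1+o_P(1)\}\,t_n^{-4}\sum_{i\le k}E_i.$$

With $k=\lfloor vt_n^4\rfloor$, Donsker's theorem shows that this converges weakly on $[0,V]$ to $B(v)+v$.

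In the same range,

$$L(z_{k+1})=\{1+o_P(1)\}\,t_n^{-2}\sum_{i\le k}\{\lambda(z_i)-\lambda(z_{k+1})\}^2.$$

For each $k$, the sum is distributed as a sum of $k$ independent squared standard exponentials. A fourth moment bound, summed over $k$, shows that it equals $2k+o_P(t_n^4)$ uniformly. Hence

$$L(z_{k+1})/t_n^2=2k/t_n^4+o_P(1)\qquad\text{uniformly for }k\le Vt_n^4.\tag{26}$$

Now $L(z_{k+1})$ increases with $k$, and $EL(\hat t)\le c\log n$ by Theorem 1. So (26) shows that $K(\hat t)/t_n^4$ is tight. The limit process has an almost surely unique minimizer $T>0$. The argmin continuous mapping theorem, followed by (26), gives both limits in distribution.

By (16) and (17), $L(\hat t)/\log n$ is uniformly integrable. By the Sparre Andersen identity ([3], Chapter VI), $T$ has the same law as the total time for which $B(v)+v$ is negative. Therefore

$$ET=\int_0^\infty\tilde\Phi(v^{1/2})\,dv=\tfrac12,$$

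and $EL(\hat t)\sim t_n^2=2\log n$.

*The constant signal.* If all $\mu_i=1$, then $\kappa$ does not depend on $n$, and $\kappa(t)\to1$ as $t\to\infty$. For large $n$, therefore, $t_*$ is its unique zero, and $D/n$ is a fixed function with positive second derivative there.

Put $t=t_*+vn^{-1/3}$, with $v$ in a bounded interval. The integrals in $X$ and $Y$ are uniformly $O_P(n^{1/6})$. The local empirical process $n^{-1/3}\{W(t)-W(t_*)\}$ converges weakly to a multiple of two-sided Brownian motion. Hence

$$n^{-1/3}\{U(t)-U(t_*)\}\Rightarrow c_1B(v)+c_2v^2,\qquad n^{-1/3}\{L(t)-L(t_*)\}=c_2v^2+o_P(1),$$

with $c_1,c_2>0$. By (16) and (17), $n^{1/3}(\hat t-t_*)$ is tight. It therefore converges in distribution to the minimizer $T'$ of the limit process, which is almost surely unique and nonzero [13].

It follows that $n^{-1/3}\{L(\hat t)-L(t_*)\}$ converges in distribution to $c_2T'^2$. The quantity $L(\hat t)-\inf_tL(t)$ is nonnegative and at least $L(\hat t)-L(t_*)$, so Fatou's lemma proves (b). □

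5.2. *Limits of the results.* The benchmark in Theorem 1 is the best *soft* threshold. Soft thresholding shrinks large coefficients more than the posterior median does, and an excess risk of $2\log n$ at a level may be appreciable in a moderate sample. Our results are therefore consistent with the simulations of [12] that favor empirical Bayes. By Theorem 2(b), the modified thresholds of that paper also retain an advantage in rate for derivatives when $\alpha>1/p$ and (13) fails.

We have assumed throughout that the noise is independent and Gaussian with known variance. The effect of estimating the variance has not been considered. Nor do we know whether the exponents in Theorem 3 are the best possible for general designs; Theorem 1 improves both of them for orthogonal ones.
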